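# A Data-Rate Theorem for Nash Equilibrium Seeking in N-coalition Non-cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** How many bits must the agents of an N-coalition game of fixed size exchange for each halving of their distance to the Nash equilibrium? This data rate is studied for games whose pseudo-gradient is strongly monotone and Lipschitz with condition number $\kappa$. The agents may use any randomized broadcast strategy in which the actions are determined by the transmitted bits and shared randomness. Let $m_i$ be the size of coalition $i$. If the Jacobian of the pseudo-gradient has a known Lipschitz constant, as in quadratic games, the rate is exactly $\sum_i m_i^2$ for every $\kappa$. The main result is that general smooth games are harder by a factor of order $\kappa$. For $N\ge2$ coalitions of $m$ agents, with $\kappa$ above an absolute constant, $Nm\ge\kappa^{1000}$ and no bound on the individual local costs, the rate is at least of order $\kappa Nm^2$. The size condition does not involve the accuracy, so the bound limits every guaranteed exponential convergence rate. A deterministic strategy matches it up to a factor $\log(Nm)$.

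**Key Words:** Nash equilibrium seeking; interacting coalitions; data rate; communication complexity

## 1 Introduction

Cooperation and competition occur together in the N-coalition games of Ye and Hu [1]. The agents of a coalition minimize the sum of their private costs, while the coalitions play against one another. The seeking strategy of [1] converges exponentially, but each agent must keep exchanging an estimate for every member of its coalition. The number of these estimates is

$$\sigma=\sum_{i=1}^N m_i^2. \tag{1}$$

This paper asks how much communication exponential convergence requires. In feedback control, such questions are answered by data-rate theorems [2]. For a game, the corresponding quantity is the number of bits per halving of the error, as the error tends to zero with the number of agents fixed.

**Related Works:** Sparsity of the costs was used in [3] to reduce the number of estimates. Linear convergence under partial-decision information was proved in [4], and equilibrium seeking over digital channels is studied in [5].

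For unrestricted protocols, Tsitsiklis and Luo [6] showed that two-party convex optimization in dimension $d$ needs $\Omega(d\log(1/\varepsilon))$ bits. Alistarh and Korhonen [7] extended this to many machines and left the dependence on the condition number open. The bounds of order $d^2$ in [8] concern exact solutions of linear systems. Lower bounds that grow polynomially with $\kappa$ are known for restricted access, such as matrix-vector products [9], in dimensions that grow with the accuracy.

At fixed size, existing algorithms suggest that $\kappa$ should hardly matter. Preconditioned methods for least squares [10], and quantized Newton methods under Hessian regularity [11], pay only logarithmically in $\kappa$ per digit. To my knowledge, no earlier lower bound on the asymptotic number of bits per digit grows with $\kappa$.

The paper makes two contributions.

- For smooth games with $N\ge2$ coalitions of $m$ agents, large $\kappa$ and $Nm\ge\kappa^{1000}$, the data rate is shown to lie between $c\kappa\sigma$ and $O(\kappa\sigma\log(Nm))$. Only the pseudo-gradient is assumed to be well conditioned.
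- When the Jacobian has a known Lipschitz constant, the rate is shown to be exactly $\sigma$. In particular, no family of quadratic games can prove the first result.

Section 2 defines the model, and Section 3 gives the strategy and the results. Section 4 works through an example and Section 5 concludes. The proofs are in Section 6.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For an orthogonal projection $P$, write $P^\perp=I-P$. A Haar matrix is a uniformly random element of $SO(d)$. The base of $\log$ is 2. Constants in $O(\cdot)$ are absolute.

## 2 Problem Formulation

Agent $j$ of coalition $i$ controls $x_{ij}\in\mathbb R$ and privately knows the function $f_{ij}(\mathbf x)$, where $\mathbf x\in\mathbb R^n$ and $n=\sum_i m_i$. Coalition $i$ minimizes $f_i=\sum_j f_{ij}$ over $\mathbf x_i\in\mathbb R^{m_i}$. The pseudo-gradient is $\mathcal P=(\nabla_{\mathbf x_1}f_1,\dots,\nabla_{\mathbf x_N}f_N)$.

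**Assumption 1** *Each $f_{ij}$ is twice continuously differentiable.*

**Assumption 2** *The map $\mathcal P$ is 1-Lipschitz and*

$$(\mathbf x-\mathbf x')^T(\mathcal P(\mathbf x)-\mathcal P(\mathbf x'))\ge\kappa^{-1}\|\mathbf x-\mathbf x'\|^2\quad\text{for all }\mathbf x,\mathbf x'.$$

*Its zero $\mathbf x^*$, which is the unique Nash equilibrium, satisfies $\|\mathbf x^*\|\le1$.*

Let $\mathcal C_\kappa$ be the class of games with given coalition sizes that satisfy both assumptions. For $\Lambda\ge0$, let $\mathcal C_{\kappa,\Lambda}$ be the subclass in which $\nabla\mathcal P$ is $\Lambda$-Lipschitz.

In a *strategy*, the agents share a random source and broadcast one bit at a time. A bit may depend arbitrarily on the speaker's cost function, the earlier bits and the random source. The next speaker and the current action profile are determined by the earlier bits and the random source. Computation and memory are unlimited.

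Let $\mathrm{CC}(\mathcal C,\varepsilon)$ be the least worst-case number of bits with which a strategy reaches $\|\mathbf x-\mathbf x^*\|\le\varepsilon$, with probability at least $2/3$, in every game of $\mathcal C$. The lower and upper *data rates* are

$$\underline R(\mathcal C)=\liminf_{\varepsilon\to0}\frac{\mathrm{CC}(\mathcal C,\varepsilon)}{\log(1/\varepsilon)},\qquad \overline R(\mathcal C)=\limsup_{\varepsilon\to0}\frac{\mathrm{CC}(\mathcal C,\varepsilon)}{\log(1/\varepsilon)}. \tag{2}$$

A guarantee $\|\mathbf x(t)-\mathbf x^*\|\le\mathrm{const}\cdot2^{-\alpha t}$, uniform over $\mathcal C$, therefore needs at least $\alpha\underline R(\mathcal C)$ bits per unit time, however large the constant.

**Remark 1** *Actions are visible to all agents in [1]. An exactly observed action that carried further private information would be an uncounted channel, which is why actions are tied to the transmitted bits. Allowing a final unobserved private adjustment changes the rates by at most $n$, the rate of announcing it. Lower bounds for broadcasting also hold when each bit is heard only by the speaker's neighbors.*

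## 3 Nash Equilibrium Seeking at a Finite Data Rate

### 3.1 Nash Equilibrium Seeking Strategy Design

Suppose all agents know that $\|\mathcal P(\mathbf x)\|\le a$ and want $\mathcal P(\mathbf x)$ to accuracy $\delta\le a$. Put $s=\delta n^{-3/2}$, and let $Q$ be the least power of two above $2(a/s+n)$. Agent $(i,j)$ broadcasts

$$\operatorname{round}\Big(\frac1s\frac{\partial f_{ij}(\mathbf x)}{\partial x_{ik}}\Big)\bmod Q,\qquad k=1,\dots,m_i. \tag{3}$$

The sum over $j$ of the rounded integers has absolute value below $Q/2$, so the residues determine it. Multiplying by $s$ gives an estimate $\hat{\mathcal P}(\mathbf x)$ with error at most $\delta$. The cost is at most

$$\sigma\log(8n^{3/2}a/\delta)\ \text{bits}. \tag{4}$$

Sending residues in order to recover a sum is an idea of [12].

Let $\mathbf x^0=0$ and $a_t=(1-\frac1{8\kappa})^t$. The agents run the extragradient method [13],

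$$\mathbf y^t=\mathbf x^t-\tfrac12\hat{\mathcal P}(\mathbf x^t),\qquad \mathbf x^{t+1}=\mathbf x^t-\tfrac12\hat{\mathcal P}(\mathbf y^t), \tag{5}$$

with $a=2a_t$ and $\delta=a_t/(16\kappa)$ in both evaluations.

### 3.2 Discussions on the Nash Equilibrium Seeking Strategy

Strategy (5) spends order $\kappa$ evaluations per halving. If the Jacobian varies slowly, the agents can learn it once and avoid this factor. A hard game must therefore present a new Jacobian at each of many scales around the equilibrium. But an agent whose cost changes character near just one point can read the equilibrium from its own cost.

The construction below gives each side exponentially many nested decoy regions, with a common chain of regions planted among them. Lemmas 1 and 2 show that one scale is expensive. Lemma 3 shows that bits spent on one scale do not help with the next, so the costs add over arbitrarily many scales.

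Nesting across scales is classical for oracle lower bounds [14], and removing one level at a time follows the pattern of pointer chasing [15]. The proofs also use density-restoring partitions [16], correlated sampling of transcripts [17] and symmetrization [18].

### 3.3 Convergence Results

The supporting lemmas concern two parties, Alice and Bob. Let $K_0$ be a large absolute constant, and set

$$D=d^{1/1000},\quad K_0\le K\le D,\quad q=1-\tfrac1K,\quad c_0=10^{-9},\quad C=\lfloor c_0Kd\ln d/3\rfloor .$$

Fix $e\in\mathbb R^d$ with $\|e\|=1/(4K)$, and put $\hat e=(0,e)\in\mathbb R^{2d}$. The symbol $o(1)$ refers to $d\to\infty$, uniformly in everything else.

In Lemmas 1 and 2, Alice and Bob hold independent Haar matrices $A$ and $B$. For an *offset* $\omega=(\omega_1,\omega_2)\in\mathbb R^{2d}$, define

$$M=\begin{bmatrix}0&B\\A&0\end{bmatrix},\qquad z^\omega=(u^\omega,v^\omega)=(I-qM)^{-1}\omega .$$

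Write $z=(u,v)$ for $z^{\hat e}$.

**Lemma 1** *Suppose a deterministic protocol sends at most $c_0Kd\ln d$ bits, and its transcript determines a subspace $W\subset\mathbb R^d$ of dimension at most $D^2$. With probability $1-o(1)$, both $u$ and $v$ are at distance at least $D^{-2}$ from $W$.*

Proof: Section 6.2. □

**Lemma 2** *Fix $\omega$ with $\|\omega-\hat e\|\le4/d$, and let $h=d^{-26}$. After a randomized protocol of at most $C$ bits, Alice privately lists at most $d^{10d}$ points. The probability that one of them is within $h$ of $u^\omega$ is $o(1)$. The same holds for Bob and $v^\omega$.*

Proof: Section 6.3. □

**Lemma 3** *For $d$ above an absolute constant, there is a distribution on pairs of $(1-\frac1{2K})$-Lipschitz maps $T_A,T_B:\mathbb R^d\to\mathbb R^d$, vanishing at $0$, with the following property. Give $T_A$ to Alice and $T_B$ to Bob. For every $j\ge1$, a randomized protocol that outputs the solution of*

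$$u=T_B(v),\qquad v=T_A(u)+e$$

*within $d^{-25j}$, with probability at least $1/2$, sends at least $jC/3$ bits in expectation.*

Proof: Section 6.4. □

The first two theorems hold for all coalition sizes and all $\kappa\ge1$.

**Theorem 1** *Under Assumption 2, strategy (5) gives $\|\mathbf x^t-\mathbf x^*\|\le(1-\frac1{8\kappa})^t$, using at most $2\sigma\log(256\kappa n^{3/2})$ bits per iteration. Hence $\overline R(\mathcal C_\kappa)=O(\kappa\sigma\log(2\kappa n))$.*

Proof: Section 6.5. □

**Theorem 2** *For every finite $\Lambda\ge0$,*

$$\underline R(\mathcal C_{\kappa,\Lambda})=\overline R(\mathcal C_{\kappa,\Lambda})=\sigma .$$

Proof: Section 6.6. □

The main result shows what happens without a bound on $\Lambda$.

**Theorem 3** *There are absolute constants $c,\kappa_0>0$ with the following property. Let $N\ge2$, let $m_i\ge m$ for all $i$, and suppose that $\kappa\ge\kappa_0$ and $Nm\ge\kappa^{1000}$.*

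*(a) For every $\varepsilon\le(Nm)^{-26}$,*

$$\mathrm{CC}(\mathcal C_\kappa,\varepsilon)\ge c\,\kappa Nm^2\log(1/\varepsilon),$$

*even if the costs are required to be infinitely differentiable. In particular, if all $m_i=m$, then*

$$c\,\kappa\sigma\le\underline R(\mathcal C_\kappa)\le\overline R(\mathcal C_\kappa)=O(\kappa\sigma\log n).$$

*(b) For a strategy that runs forever, let $\mathbf x[t]$ be the profile after $t$ bits. There is a single game satisfying Assumption 2, with 1-Lipschitz local gradients $\nabla_{\mathbf x_i}f_{ij}$, in which with probability at least $1/2$*

$$\|\mathbf x[t]-\mathbf x^*\|\ge2^{-t/(c\kappa Nm)}\quad\text{for infinitely many }t.$$

*This game need not satisfy Assumption 1.*

Proof: Section 6.7. □

**Remark 2** *As in [1], the local costs are not individually bounded. The games in (a) use this freedom: their local derivatives are large and depend on $\varepsilon$. If every local gradient must be 1-Lipschitz, the same proof gives $c\kappa Nm\log(1/\varepsilon)$ for smooth games. The exponent 1000 has not been optimized.*

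## 4 A Numerical Example

The example in [1] has quadratic costs and coalitions of sizes 5, 6 and 4. By Theorem 2, quadratic games of this shape have data rate $25+36+16=77$ for any fixed $\kappa$. Fifteen separate players would need 15 bits per halving, and one coalition of fifteen would need 225. These sizes are far below the range of Theorem 3.

To illustrate (3), suppose three agents have derivatives $1000.3$, $-2500.6$ and $1502.1$, whose sum is known to lie in $[-4,4]$. With $s=1$ and $Q=16$, they send 8, 11 and 14. These add to 1 modulo 16, and the true sum is $1.8$. Each agent sends four bits, regardless of the size of its own derivative.

## 5 Conclusion

The number $\sum_i m_i^2$ of gradient estimates in [1] is the exact data rate when the Jacobian has a known Lipschitz constant. For general smooth games among two or more equal coalitions, with enough agents relative to a large $\kappa$, the rate is larger by a factor $\kappa$, up to a logarithm. The logarithmic gap, the best size condition and the case of one dominant coalition are not settled here.

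## References

[1] M. Ye and G. Hu, "Simultaneous social cost minimization and Nash equilibrium seeking in non-cooperative games," *Chinese Control Conference*, 2017.

[2] G. Nair and R. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM Journal on Control and Optimization*, vol. 43, 2004.

[3] M. Ye, G. Hu, F. Lewis and L. Xie, "A unified strategy for solution seeking in graphical N-coalition noncooperative games," *IEEE Transactions on Automatic Control*, vol. 64, 2019.

[4] M. Meng and X. Li, "On the linear convergence of distributed Nash equilibrium seeking for multi-cluster games under partial-decision information," arXiv:2005.06923.

[5] Z. Ren, C. Jiang, L. Wang, Y. Liu and K. Ding, "Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels," arXiv:2608.12022.

[6] J. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, vol. 3, 1987.

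[7] D. Alistarh and J. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[8] S. Vempala, R. Wang and D. Woodruff, "The communication complexity of optimization," arXiv:1906.05832.

[9] M. Dereziński, E. Epperly and R. Meyer, "The matrix-vector complexity of Ax=b," arXiv:2602.04842.

[10] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," arXiv:2403.19146.

[11] F. Alimisis, P. Davies and D. Alistarh, "Communication-efficient distributed optimization with quantized preconditioners," *ICML*, 2021.

[12] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Transactions on Information Theory*, vol. 25, 1979.

[13] G. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, 1976.

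[14] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, vol. 22, 1993.

[16] M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

[17] B. Barak, M. Braverman, X. Chen and A. Rao, "How to compress interactive communication," *STOC*, 2010.

[18] J. Phillips, E. Verbin and Q. Zhang, "Lower bounds for number-in-hand multiparty communication complexity, made easy," *SODA*, 2012.

[19] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *Journal of Functional Analysis*, vol. 173, 2000.

[20] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[21] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Transactions on Information Theory*, vol. 56, 2010.

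## 6 Appendix

### 6.1 Preliminaries

Throughout, $d$ is sufficiently large. Protocols are measurable and are padded with zeros when convenient. The following standard facts are used.

**(F1)** In a deterministic protocol, the inputs that produce a given transcript form a product set. Call a transcript of length $t$ *typical* if its probability is at least $2^{-t-d}$. The transcript is typical with probability at least $1-2^{-d}$.

**(F2)** [19, 20] If $A$ is uniform on a subset of $SO(d)$ of Haar measure $\alpha$, it can be coupled with a Haar matrix $G$ so that

$$\mathbb E\|A-G\|_F^2\le\frac{8\ln(1/\alpha)}{d-2}.$$

This is the transport inequality for Ricci curvature $(d-2)/4$.

**(F3)** Let $\theta$ be uniform on the unit sphere of $\mathbb R^k$. For $\|a\|\le1$, we have $\Pr(|a^T\theta|>t)\le2e^{-kt^2/2}$. A ball of radius $t<1$ contains $\theta$ with probability at most $t^{k-1}$.

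**(F4)** Suppose a Haar matrix $G$ has been revealed, adaptively, on a subspace $Y$ of dimension at most $d-2$. The image of a unit vector orthogonal to $Y$ is then uniform on the unit sphere of $(GY)^\perp$.

**(F5)** (Shearer's inequality [21]) Take relative entropies with respect to a product measure. If every coordinate lies in at most $k$ blocks, the relative entropies of the block marginals sum to at most $k$ times that of the joint law.

**Lemma 4** *Let $\mathcal A,\mathcal B$ be independent $\sigma$-fields, called sides, that own Haar matrices $G$ and $H$ respectively. Let $X$ be an alternating product of $G$ and $H$ of length $k\ge1$. Let $L$ be a matrix measurable on the side that does not own the leftmost factor. Let $R$ be a matrix measurable on the side that does not own the rightmost factor. Then, with $0/0=0$,*

$$\mathbb E\,\frac{\|LXR\|_F^2}{\|L\|_F^2\|R\|_F^2}=O(kd^{-1/4}).$$

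Proof: Assume that $k\le d^{1/4}$ and that the leftmost factor is $H$. Sample a row of $L$ and a column of $R$ with probabilities proportional to their squared lengths, using extra randomness on the respective sides. It then suffices to bound $\mathbb E(a^TXb)^2$ for unit vectors $a,b$ with the same measurability.

Suppose a Haar matrix $U$ has been revealed on $Y$. Let a unit vector $y$, an orthogonal matrix $V$ and a subspace $Y'$ be known, with $\dim Y,\dim Y'\le k+2$. By (F4),

$$\mathbb E\|P_{Y'}VUy\|\le\|P_Yy\|+\sqrt{2(k+2)/d}. \tag{6}$$

*Odd $k$.* Condition on $\mathcal A$, which fixes $a$, $b$ and $G$. Then $U=HG$ is Haar and $X=U^iG^T$, where $i=(k+1)/2$. Let $y_t=U^tG^Tb$, and let $\delta_t$ be the length of its projection on the span of $a,y_0,\dots,y_{t-1}$. We have $\mathbb E\delta_1\le\sqrt{2/d}$, and (6) bounds $\mathbb E\delta_{t+1}-\mathbb E\delta_t$. Hence $\mathbb E(a^TXb)^2\le\mathbb E\delta_i=O(k^{3/2}d^{-1/2})$.

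*Even $k=2i$.* Now $a$ is $\mathcal A$-measurable and $b$ is $\mathcal B$-measurable. Let $(H',b')$ be an independent copy of $(H,b)$. Put $y_t=(HG)^tb$ and $y'_t=(H'G)^tb'$. Then

$$\mathbb E(a^Ty_i)^2\le\mathbb E\big\|\mathbb E[y_iy_i^T\mid G]\big\|_F\le\big(\mathbb E|y_i^Ty_i'|\big)^{1/2}. \tag{7}$$

Condition on $H,H',b,b'$, and reveal $G$ successively on $b,b',y_1,y_1',y_2,y_2',\dots$. Let $\delta_t$ be the length of the projection of $y_t'$ on the span of its predecessors in this list. Just before $Gy'_t$ is revealed, all predecessors of $y'_{t+1}$ are known. So (6) again bounds $\mathbb E\delta_{t+1}-\mathbb E\delta_t$.

If $P$ projects on the span of $b,b'$, then

$$\delta_1\le\|Py_1'\|+2\|Py_1\|+|y_1^Ty_1'|.$$

The first two terms have expectation $O(d^{-1/2})$. The last is at most $|\theta^TV\theta|+|\theta^TV\theta'|$, where $V=H^TH'$ and $(\theta,\theta')$ is a uniform orthonormal pair. Given $V$, these two terms have second moments at most $((\operatorname{tr}V)^2+2d)/d^2$ and $1/(d-1)$. Since $\mathbb E(\operatorname{tr}V)^2=1$, we get $\mathbb E\delta_1=O(d^{-1/2})$.

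Thus $\mathbb E|y_i^Ty_i'|\le\mathbb E\delta_i=O(k^{3/2}d^{-1/2})$, and (7) finishes the proof. □

### 6.2 Proof of Lemma 1

From $u=qBv$ and $v=qAu+e$,

$$\|z\|\le\tfrac14,\qquad \|v\|\ge\tfrac1{8K},\qquad\|u\|\ge\tfrac1{9K}. \tag{8}$$

**Step 1: public subspaces.** Divide the padded transcript into $S=\lfloor K\ln D/300\rfloor$ phases of $\lfloor d/1000\rfloor$ bits. Note that $S+1\le D^2$.

Condition on a typical transcript at the end of phase $s$. By (F1) and (F2), there are independent pairs $(A,G)$ and $(B,H)$, with $G,H$ Haar, such that $\Delta_A=A-G$ and $\Delta_B=B-H$ satisfy

$$\mathbb E\|\Delta_A\|_F^2\le D^2,\qquad\mathbb E\|\Delta_B\|_F^2\le D^2 .$$

Let $V_s$ be spanned by the eigenvectors of

$$\mathbb E\big[\Delta_A\Delta_A^T+\Delta_A^T\Delta_A+\Delta_B\Delta_B^T+\Delta_B^T\Delta_B\big]$$

with eigenvalue above $D^{-30}$. Then $\dim V_s\le4D^{32}$. For atypical transcripts put $V_s=\{0\}$. For $s=0$ take $G=A$ and $H=B$.

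Let $W_0=\operatorname{span}(e)$ and $W_s=W_{s-1}+V_s$, and also include $W$ in $W_S$. All these subspaces have dimension at most $D^{35}$. Let $P_s$ denote the projection on $W_s$, or on $W_s\oplus W_s$ when acting on $\mathbb R^{2d}$. Independence gives

$$\mathbb E\|\Delta_BP_s^\perp\Delta_A\|_F^2=\operatorname{tr}\big(P_s^\perp\mathbb E[\Delta_B^T\Delta_B]P_s^\perp\,\mathbb E[\Delta_A\Delta_A^T]\big)\le D^{-28}, \tag{9}$$

and likewise with $A$ and $B$ exchanged.

**Step 2: little returns to a public subspace.** Put $\eta_s=\|P_sMP_s^\perp z\|\le1$. We show that

$$\sum_{s=0}^S\eta_s\le D^{-4}\quad\text{with probability }1-o(1). \tag{10}$$

Keep the conditioning of Step 1. Write $P=P_s$, $M_0=\begin{bmatrix}0&H\\G&0\end{bmatrix}$ and $\Delta=M-M_0$. Define

$$y=(I-qPMP)^{-1}\hat e,\qquad \zeta=(I-qM_0)^{-1}qP^\perp My .$$

Then $y=Py$, $\|y\|\le1$ and $(I-qM)(y+\zeta)=\hat e-q\Delta\zeta$. Hence $\|z-y-\zeta\|\le K\|\Delta\zeta\|$. Also $PM_0\zeta=P\zeta/q$. Therefore

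$$\eta_s\le(K+1)\|\Delta\zeta\|+3\|P\zeta\|\le2K\sum_{L\in\{\Delta,P\}}\sum_{k\ge0}q^k\|LM_0^kP^\perp MP\| .$$

Since $P^\perp MP=M_0P-PM_0P+P^\perp\Delta P$, the last norm is at most

$$\|LM_0^{k+1}P\|+2\|PM_0P\|+\|LM_0^kP^\perp\Delta\| .$$

For $k=0$, the third term is zero or is controlled by (9). In every other term, each nonzero block has the form in Lemma 4, because products of block antidiagonal matrices alternate between the two sides.

Outside an event of probability $2D^{-34}$, the matrices $\Delta_A$, $\Delta_B$ and $P$ have Frobenius norm at most $D^{18}$. Lemma 4 and $\sum_kq^k(k+1)=K^2$ give

$$\mathbb E\eta_s=O\big(KD^{-14}+K^3D^{36}d^{-1/8}+D^{-34}\big)=O(D^{-13}).$$

Summing over $s$, and using (F1) and Markov's inequality, proves (10).

**Step 3: one phase cannot capture two steps.** Let $\Pi_s=P_s-P_{s-1}$. We show that, with probability $1-o(1)$,

$$\|\Pi_sMP_{s-1}^\perp M\Pi_s\|\le\tfrac12\quad\text{for all }s. \tag{11}$$

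Condition on a typical transcript at the end of phase $s-1$, use its coupling, and put $P=P_{s-1}$. Then

$$BP^\perp A=\Delta_BP^\perp\Delta_A+HP^\perp A+BP^\perp G-HP^\perp G .$$

Each of the last three terms has an outer Haar factor that is independent of the rest of the term. Fix one of the at most $2^{d/1000}$ possible values of $\Pi_s$. By (F3) and a $1/4$-net, the compression of such a term to the range of $\Pi_s$ has norm above $1/7$ with probability at most $2\cdot9^{2D^{35}}e^{-d/392}$. This remains exponentially small after a union bound over $\Pi_s$.

By (9), the first term has norm above $1/14$ with probability $O(D^{-28})$. The block $AP^\perp B$ is treated in the same way. A union bound over the phases proves (11).

**Step 4: energy balance.** Put $b_s=\|P_s^\perp z\|^2$ and

$$\varphi_s=\|(MP_s-P_sM)z\|^2=\|P_s^\perp MP_sz\|^2+\eta_s^2 .$$

Since $M$ is orthogonal and $P_s^\perp z=qP_s^\perp Mz$,

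$$(q^{-2}-1)b_s=\|P_sz\|^2-\|P_sMz\|^2\ge\|P_s^\perp MP_sz\|^2-2\eta_s-\eta_s^2 .$$

Thus

$$\varphi_s\le3b_s/K+4\eta_s. \tag{12}$$

Let $w=\Pi_sz$ and $f=\sqrt{\varphi_s}+\sqrt{\varphi_{s-1}}$. Because $\Pi_sMz=w/q$, we have $\|Mw-w/q\|\le f$, and hence $\|M^Tw-qw\|\le qf$. By (11),

$$\tfrac12\|w\|^2\ge\langle M^Tw,P_{s-1}^\perp Mw\rangle\ge\|w\|^2-2f\|w\|-f^2 .$$

So $b_{s-1}-b_s=\|w\|^2\le20f^2\le40(\varphi_s+\varphi_{s-1})$. With (12), this gives

$$b_s\ge(1-240/K)\,b_{s-1}-160(\eta_s+\eta_{s-1}). \tag{13}$$

With probability $1-o(1)$ we have $\|P_0^\perp Be\|\ge\|e\|/2$. Then

$$\sqrt{b_0}\ge\|P_0^\perp u\|\ge q\big(\tfrac12\|v\|-\tfrac32\sqrt{b_0}\big),$$

so $\sqrt{b_0}\ge1/(48K)$ by (8). Since $1-240/K\ge e^{-300/K}$, (10) and (13) yield

$$b_S\ge b_0/D-320D^{-4}\ge D^{-3}/3000 .$$

Finally, (12) gives $\varphi_S\le b_S/100$. The equations for $u$ and $v$ show that $\|P_S^\perp u\|$ and $\|P_S^\perp v\|$ differ by at most $\sqrt{\varphi_S}$. Each is therefore at least $0.45\sqrt{b_S}\ge D^{-2}$. □

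### 6.3 Proof of Lemma 2

Fix all coins. For $x,y\in\mathbb R^d$, let $E(y,x)=\{B:\|By-x\|\le3h\}$. For a listed point $g$, Alice can compute

$$y_g=qAg+\omega_2,\qquad x_g=(g-\omega_1)/q .$$

If $\|g-u^\omega\|\le h$, then

$$B\in E(y_g,x_g),\qquad\|y_g-v\|\le h+4K/d\le D^{-2}/2. \tag{14}$$

We extend the protocol after each typical transcript of length $C$. Start with $W=\{0\}$, and let $\mathcal S$ be Bob's current set of possible inputs. Call $(y,x)$ *far* if $\operatorname{dist}(y,W)\ge D^{-2}/2$.

Remove from $\mathcal S$, one after another, intersections of what remains with sets $E(y,x)$ for far pairs. Require each removed part to have at least the fraction $d^{-11d}$ of the measure of $\mathcal S$, and continue while this is possible. There are at most $d^{11d}$ parts and a remainder. Bob announces which of them contains $B$. If it is the remainder, the extension stops. Otherwise that part becomes $\mathcal S$, its vector $y$ is added to $W$, and the step is repeated.

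After $j\le d/10$ additions, $\mathcal S$ has measure at least $2^{-C-d}d^{-11dj}$. Reveal $B$ successively on the added vectors. By (F3) and (F4), the measure of $\mathcal S$ is also at most

$$\prod_{i\le j}(6hD^2)^{d-i}\le d^{-22dj}.$$

Hence the number of additions never exceeds $(C+d)/(11d\log d)\le K$. The extended protocol sends $2C+O(d\log d)\le3C$ bits, provided $K_0$ is large. By Lemma 1, the final $W$ satisfies $\operatorname{dist}(v,W)\ge D^{-2}$ with probability $1-o(1)$.

On that event, (14) shows that a successful listed point gives a far pair at the final step. At the start of any step, $B$ is uniform on $\mathcal S$ and independent of $A$. By maximality, the probability that $B$ lies both in the remainder and in $E(y_g,x_g)$ for some far listed pair is at most $d^{10d}d^{-11d}$. There are at most $K+1$ steps, so the total probability is $o(1)$. Bob's case is symmetric. □

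### 6.4 Proof of Lemma 3

**Step 1: trees and maps.** Set

$$h=d^{-26},\qquad\rho=d^{-25},\qquad r=d^{-24},\qquad p=d^{-3d}.$$

Let $\Gamma$ be a maximal $h$-separated subset of $\{g\in\mathbb R^d:2r\le\|g\|\le1\}$. A ball of radius $2r$ contains at most $(4d^2+1)^d\le1/(4p)$ of its points.

A *tree* consists of a root matrix in $SO(d)$, a set of marked points of $\Gamma$, and a subtree for every $g\in\Gamma$, to infinite depth. A point is *active* if it is marked and no other marked point is within $2r$ of it.

Under the *null law* $\nu$, all matrices are Haar and each point is marked with probability $p$, all independently. A given point is then active with probability between $3p/4$ and $p$.

A tree with root $A$ defines a map

$$T(x)=qA\Phi(x)+\rho\sum_{g\text{ active}}T_g\Big(\Psi\Big(\frac{x-g}\rho\Big)\Big), \tag{15}$$

where $T_g$ is the map of the subtree at $g$. Here $\Psi(x)=x$ on the unit ball, and $\Psi(x)=(2-\|x\|)_+\,x/\|x\|$ outside it. The map $\Phi$ is the identity, except that within distance $r$ of an active $g$,

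$$\Phi(x)=g+\frac{(\|x-g\|-2\rho)_+}{1-2/d}\,\frac{x-g}{\|x-g\|},\qquad \Phi(g)=g.$$

These balls are disjoint and avoid $0$. The map $\Phi$ is $(1-2/d)^{-1}$-Lipschitz, and $\Psi$ is 1-Lipschitz.

Truncate (15) at finite depth, with zero maps at the bottom. By induction $T(0)=0$. So the summand for $g$ is supported within $2\rho$ of $g$, where $\Phi$ is constant. The Lipschitz constants of the terms therefore do not add, and

$$\operatorname{Lip}T\le\frac q{1-2/d}\le1-\frac1{2K}.$$

The truncations converge uniformly, with ratio $\rho$. Their limit satisfies (15) and has the same two properties. For active $g$ and $\|x'\|\le1$,

$$T(g+\rho x')=qAg+\rho T_g(x'). \tag{16}$$

**Step 2: the planted law.** Call $\omega$ *admissible* if $\|\omega-\hat e\|\le3/d$. For two trees with maps $T_A,T_B$, let $z^*$ be the unique solution of

$$(u,v)=(T_B(v),T_A(u))+\omega .$$

It satisfies $\|z^*\|\le2K\|\omega\|\le1$.

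Define a law $\lambda_\omega$ on pairs of trees, level by level, as follows.

1. Draw independent Haar roots $A$ and $B$.
2. Let $\mathbf g=(g_A,g_B)$ consist of points of $\Gamma$ nearest to the two components of $z^{\omega-\rho\hat e}$. By (8), both are within $h$ of these components.
3. Put
$$\omega'=\frac{\omega-(I-qM)\mathbf g}\rho=\hat e+\frac{(I-qM)(z^{\omega-\rho\hat e}-\mathbf g)}\rho .$$
This offset is admissible, since $2\sqrt2h/\rho\le3/d$.
4. Draw the rest of the two trees independently from $\nu$, conditioned on $g_A$ being active for Alice and $g_B$ for Bob.
5. Replace the subtrees at $g_A$ and $g_B$ by a pair $(\mathsf S_A,\mathsf S_B)$ drawn from $\lambda_{\omega'}$.

Let $z'$ be the solution for $(\mathsf S_A,\mathsf S_B)$ with offset $\omega'$. By (16) and uniqueness,

$$z^*=\mathbf g+\rho z'. \tag{17}$$

**Step 3: one side cannot see the planting.** We claim that each marginal of $\lambda_\omega$ has a density with respect to $\nu$ whose second moment is at most 4. By martingale convergence, it suffices to prove this at each finite depth. We use induction on the depth, uniformly over admissible $\omega$.

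Condition on $A$, and put $\alpha_g=\Pr(g_A=g\mid A)$. By (8), (14) and (F3), $\alpha_g\le(30Kh)^{d-1}\le p/4$. The density of Alice's tree is

$$\sum_g\alpha_g\frac{\mathbf 1\{g\text{ active}\}}{\nu(g\text{ active})}\,F_g(\text{subtree at }g),$$

where $F_g$ is a mixture of densities of the preceding depth. Thus $\mathbb E_\nu F_g=1$ and $\mathbb E_\nu F_g^2\le4$.

Two distinct points are both active with probability at most $p^2$. So the off-diagonal terms of the second moment total at most $16/9$. The diagonal terms total at most $\frac p4\cdot\frac4{3p}\cdot4=\frac43$. This proves the claim, and Bob's case is symmetric. By Cauchy–Schwarz, for any event $E$ concerning only one of the two trees,

$$\lambda_\omega(E)\le2\sqrt{\nu(E)}. \tag{18}$$

**Step 4: removing one level.** A *level-$j$ protocol* has public coins that include an admissible offset $\omega$. Given these coins, its inputs are trees with law $\lambda_\omega$. Its stopping time and output are determined by the public coins and the transcript. The output must be within $\rho^j$ of $z^*$ with probability at least $1/2$.

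Let $\beta_j$ be the infimum of the expected length of level-$j$ protocols. We prove

$$\beta_j\ge\beta_{j-1}+C/3\qquad(j\ge1). \tag{19}$$

Since $\beta_0\ge0$, this gives the lemma for the law $\lambda_{\hat e}$.

Take a level-$j$ protocol. A new protocol draws the old public coins and the roots $A,B$ publicly. Its offset is $\omega'$, and its inputs are $(\mathsf S_A,\mathsf S_B)\sim\lambda_{\omega'}$. It will generate the old transcript with exactly the right conditional law and turn the old output $\hat z$ into $(\hat z-\mathbf g)/\rho$. By (17), it is then a level-$(j-1)$ protocol.

Suppress the old public coins from the notation. For a prefix $\pi$, let $\ell(\pi)$ be the probability that Alice's bits are consistent with $\pi$ when her tree has law $\nu$ given its root $A$. Let $\ell_g(\pi;\mathsf S)$ be the same probability, conditioned also on $g$ being active with subtree $\mathsf S$.

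When Alice speaks after $\pi$, she sends the bit $b$ with *true* probability

$$\ell_{g_A}(\pi b;\mathsf S_A)\big/\ell_{g_A}(\pi;\mathsf S_A),$$

which she can compute. Its *reference* probability $\ell(\pi b)/\ell(\pi)$ is now public. Define both probabilities likewise for Bob.

Draw independent public uniform numbers $\vartheta_t\in[0,1]$. Under either rule, bit $t$ is 1 when $\vartheta_t$ is below the corresponding probability of a 1. Without communicating, both parties compute the first $C$ bits under the reference rule. Call this string $\pi^0$.

Each party then announces the first of its own positions along $\pi^0$ at which the true rule gives a different bit, or says that there is none. This takes $O(\log C)$ bits. They correct the earliest discrepancy and send all later bits explicitly. If there is no discrepancy, they continue explicitly after $\pi^0$.

This simulation is exact. If the old length is $\tau$, the new length is at most

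$$\tau+O(\log C)-C\cdot\mathbf 1\{\text{no discrepancy and }\tau\ge C\}. \tag{20}$$

**Step 5: the saving occurs with probability at least $1/2-o(1)$.** The string $\pi^0$ is distributed as the transcript of a randomized $C$-bit protocol on $(A,B)$, in which the rest of each null tree serves as private coins. So Lemma 2 applies to it, with offset $\omega-\rho\hat e$.

Except with probability $2^{-d}$, all prefixes $\pi$ of $\pi^0$ satisfy $\ell(\pi)\ge2^{-C-d}$. Given $A$ and such a prefix, Alice's null tree has relative entropy at most $C+d$ from its prior.

Let block $g$ consist of the marks within $2r$ of $g$ and the subtree at $g$. Each mark or subtree belongs to at most $1/p$ blocks. Call $g$ *heavy* if its block has relative entropy above $p^2d^{-20}$ for some prefix of $\pi^0$. By (F5), the number of heavy points is at most

$$(C+1)(C+d)\,p^{-3}d^{20}\le d^{10d}.$$

This list depends only on $A$ and $\pi^0$. By Lemma 2, $g_A$ is heavy with probability $o(1)$.

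Suppose $g_A$ is not heavy. Apply Pinsker's inequality to its block, and restrict to the event that $g_A$ is active, which has prior probability at least $3p/4$. For each prefix $\pi$ of $\pi^0$, this gives

$$\mathbb E_{\mathsf S\sim\nu}\left|\frac{\ell_{g_A}(\pi;\mathsf S)}{\ell(\pi)}-1\right|\le2d^{-10}.$$

Given all public data, $\mathsf S_A$ has a marginal law of $\lambda_{\omega'}$. By Markov's inequality, $C\le d^2$ and (18), with probability $1-o(1)$ all these ratios are within $d^{-5}$ of 1 at $\mathsf S=\mathsf S_A$.

In that case, each of Alice's reference bits has true probability at least $1-2d^{-5}$ times its reference probability. Given the roots, $\pi^0$ and the inputs, $\vartheta_t$ is uniform on the interval that produces the reference bit. Alice therefore finds a discrepancy with probability at most $2Cd^{-5}=o(1)$. The same holds for Bob.

Finally, suppose there is no discrepancy, $\tau<C$, and the old protocol succeeds. By (17), $\pi^0$ then determines a point within $2\rho$ of $g_A$. At most $1/p$ points of $\Gamma$ are that close to it. By Lemma 2, this event has probability $o(1)$.

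Hence the event in (20) has probability at least $1/2-o(1)$. Taking expectations in (20) proves (19). □

### 6.5 Proof of Theorem 1

For an exact step $\mathbf y=\mathbf x-\frac12\mathcal P(\mathbf x)$, $\mathbf x^+=\mathbf x-\frac12\mathcal P(\mathbf y)$,

$$\begin{aligned}\|\mathbf x^+-\mathbf x^*\|^2&=\|\mathbf x-\mathbf x^*\|^2-\mathcal P(\mathbf y)^T(\mathbf y-\mathbf x^*)+\|\mathbf x^+-\mathbf y\|^2-\|\mathbf x-\mathbf y\|^2\\&\le\|\mathbf x-\mathbf x^*\|^2-\kappa^{-1}\|\mathbf y-\mathbf x^*\|^2-\tfrac34\|\mathbf x-\mathbf y\|^2\\&\le\big(1-\tfrac3{8\kappa}\big)\|\mathbf x-\mathbf x^*\|^2 .\end{aligned}$$

Suppose $\|\mathbf x^t-\mathbf x^*\|\le a_t$. Then $\mathcal P(\mathbf x^t)$ and $\mathcal P(\mathbf y^t)$ have norm at most $2a_t$, so (3) applies to both. Evaluation errors of size $\delta$ move the next iterate by at most $\delta$. Hence

$$\|\mathbf x^{t+1}-\mathbf x^*\|\le\big(1-\tfrac3{16\kappa}\big)a_t+\tfrac{a_t}{16\kappa}=a_{t+1}.$$

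The bit count follows from (4). □

### 6.6 Proof of Theorem 2

*Upper bound.* Fix $0<\chi<1/(8\kappa)$. For a sufficiently small $a^0>0$, use Theorem 1 to come within $a^0$ of $\mathbf x^*$. Finite differences and (3) then give a public matrix $\hat J$ with $\|\hat J-\nabla\mathcal P(\mathbf x)\|\le\chi$ whenever $\|\mathbf x-\mathbf x^*\|\le a^0$. The cost so far is independent of $\varepsilon$, and $\|\hat J^{-1}\|\le2\kappa$.

If $\|\mathbf x-\mathbf x^*\|\le a\le a^0$, evaluate $\mathcal P(\mathbf x)$ to accuracy $\chi a$ and move to $\mathbf x-\hat J^{-1}\hat{\mathcal P}(\mathbf x)$. The new error is at most $4\kappa\chi a$. By (4),

$$\overline R(\mathcal C_{\kappa,\Lambda})\le\sigma\,\frac{\log(8n^{3/2}/\chi)}{\log(1/(4\kappa\chi))}.$$

The right side tends to $\sigma$ as $\chi\to0$.

*Lower bound.* This is a volume argument in the manner of [6]. Let

$$f_{ij}=\frac{\|\mathbf x_i\|^2}{2m_i}-\mathbf c_{ij}^T\mathbf x_i,$$

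with independent $\mathbf c_{ij}$ uniform on $[0,n^{-2}]^{m_i}$. These games lie in $\mathcal C_{\kappa,0}$, and $\mathbf x_i^*=\sum_j\mathbf c_{ij}$.

Fix the coins so that the success probability is at least $2/3$. The transcripts with conditional success probability at least $1/3$ have total probability at least $1/3$.

Consider the product set of such a transcript. By fixing the other agents' inputs, we see that at least a third of agent $(i,j)$'s factor lies in one ball of radius $\varepsilon$. The product set therefore has probability at most $3^n(2\varepsilon n^2)^\sigma$. Hence

$$2^{\mathrm{CC}}\ge3^{-n-1}(2\varepsilon n^2)^{-\sigma},$$

which gives $\underline R(\mathcal C_{\kappa,\Lambda})\ge\sigma$. □

### 6.7 Proof of Theorem 3

Put $d=m\lfloor N/2\rfloor\ge Nm/3$ and $K=\kappa/4$. Lemma 3 applies if $\kappa_0$ is large enough.

Let $u\in\mathbb R^d$ collect $m$ actions from each of the first $\lfloor N/2\rfloor$ coalitions. Let $v\in\mathbb R^d$ collect $m$ actions from each of the next $\lfloor N/2\rfloor$. Let $\mathcal T(\mathbf x)$ equal $T_B(v)$ on the $u$-coordinates, $T_A(u)+e$ on the $v$-coordinates, and zero elsewhere. Define

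$$f_i(\mathbf x)=\tfrac14\|\mathbf x_i\|^2-\tfrac12\mathbf x_i^T\mathcal T_i(\mathbf x). \tag{21}$$

The block $\mathcal T_i$ does not depend on $\mathbf x_i$, so $\mathcal P(\mathbf x)=\frac12(\mathbf x-\mathcal T(\mathbf x))$. This map is 1-Lipschitz and $\kappa^{-1}$-strongly monotone. Its zero is the solution in Lemma 3, padded with zeros, and has norm at most $1/2$. Each $f_i$ is known to Alice or to Bob.

*Proof of (b).* Give $f_i$ to the first agent of coalition $i$ and zero costs to the others. Alice and Bob can then simulate any strategy.

Let $t_j=\lfloor jC/4\rfloor$. By Lemma 3, for each $j$ the error after $t_j$ bits exceeds $d^{-25j}$ with probability above $1/2$. So with probability at least $1/2$, this happens for infinitely many $j$. By Fubini's theorem, the same holds over the strategy's coins for some fixed pair $(T_A,T_B)$. Since $C$ is of order $\kappa Nm\ln d$, part (b) follows.

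*Proof of (a).* Let $j=\lfloor\ln(1/(2\varepsilon))/(25\ln d)\rfloor$. Then $2\varepsilon\le d^{-25j}$, and the assumption on $\varepsilon$ gives $j\ge\ln(1/\varepsilon)/(100\ln d)$.

By the Arzelà–Ascoli theorem and mollification, there is a finite family $\mathfrak F$ of infinitely differentiable $(1-\frac1{2K})$-Lipschitz maps that approximates every map in Lemma 3 within $\varepsilon/(3K)$ on the unit ball. Each party replaces its map by such an approximation. The solution moves by at most $\varepsilon$, and Assumption 2 still holds.

For a coalition involved in $u$ or $v$, let $f_i^\phi$ be the cost (21) built from $\phi\in\mathfrak F$, and let $\phi_i$ be the map actually used. We hide this cost among $m$ agents.

Fix a large integer $Z$. Publicly draw independent integers $w_{ik}(\phi)$, uniform on $\{1,\dots,Z\}$, for $k<m$. Put $w_{im}=-\sum_{k<m}w_{ik}$. Also draw a public uniform index $J\in\{1,\dots,m\}$. Set

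$$f_{ik}=\sum_{\phi\in\mathfrak F}w_{ik}(\phi)f_i^\phi+\mathbf 1\{k=J\}\,f_i^{\phi_i},\qquad k\le m. \tag{22}$$

Any further agents receive zero costs. A leftover coalition gives its public cost (21) to its first agent. The resulting game is infinitely differentiable and lies in $\mathcal C_\kappa$.

Take a strategy that reaches accuracy $\varepsilon$ on all such games with probability at least $2/3$, using at most $b$ bits. Only the agents with index $J$ have costs that are not public. Alice and Bob can therefore simulate the strategy by sending only the bits of those agents.

For each value of $J$, the array of coefficients in (22) is within total variation distance $N/Z$ of the array for $J=m$. This holds because, in each coalition, just one uniform integer is shifted by 1. So, up to total variation distance $N/Z$, the index $J$ is independent of the game. The simulation sends at most $b/m+bN/Z$ bits in expectation.

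Its output is within $2\varepsilon\le d^{-25j}$ of the original solution with probability at least $2/3$. By Lemma 3,

$$b/m+bN/Z\ge jC/3 .$$

Letting $Z\to\infty$ gives

$$b\ge mjC/3\ge c\,\kappa Nm^2\log(1/\varepsilon).$$

The statement for equal sizes follows from Theorem 1, since then $\sigma=Nm^2$ and $\kappa\le n$. Giving $f_i^{\phi_i}$ to a single agent instead of using (22) proves the bound in Remark 2. □
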